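# A Sharp Frequency Domain Threshold for Gaussian Perturbations of Riccati Equations with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for the discrete algebraic Riccati equation (DARE) require a small model error, but a model with $n$ states estimated from order $n$ samples has an error of order one. We analyze this regime for Gaussian errors with i.i.d. rows and well-conditioned covariance. The plants are stabilizable and detectable, with bounded system constants and $m=o(n/\log n)$ inputs. All of the following statements hold with probability tending to one. The peak weighted Frobenius norm of the closed-loop frequency response gives a sharp threshold. Below it, the perturbed DARE solution is bounded and, in each fixed direction, asymptotically equals the value of an explicit frequency-weighted problem. Above it, the solution is exponentially large in $n/m$. The induced frequency weight can make certainty equivalent control destabilizing arbitrarily far below the threshold. It is negligible for low-rank state costs, and in general it can be cancelled using only the estimated model and the error covariance. Everywhere below the threshold, this gives a stabilizing gain whose excess cost from a fixed initial state tends to zero.

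## I. Introduction

In data-driven control, a linear-quadratic regulator (LQR) is usually designed by solving the DARE for an estimated model. This is called certainty equivalence. Its success depends on how the DARE reacts to the estimation error.

Bounds on this reaction were obtained by operator methods in [2], [3] and by a differential inequality in [4]. Newton, Balzano, and Seiler [1] gave a bound that allows a detectable, semidefinite state cost. It measures stability by the peak spectral norm of the closed-loop resolvent. These results treat worst-case errors and need them to be small in spectral norm. Estimation errors, however, are random, and their spectral norm does not vanish when the number of samples is proportional to the number of states.

This paper determines what the DARE does in that case, for Gaussian errors and plants with few inputs. As in [1], we work in the frequency domain and examine the solution one direction at a time. The relevant constant turns out to be the peak *Frobenius* norm of the closed-loop response, weighted by the error covariance. Call its square $\rho_*$. For large plants with bounded constants and $m=o(n/\log n)$ (Assumption IV.3), we prove the following with probability tending to one.

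1. If $\rho_*$ stays below one, the error acts as a deterministic frequency weight added to the cost. If it stays above one, the perturbed solution is at least $e^{cn/m}$ in each fixed direction.
2. The added weight can make certainty equivalence destabilize an open-loop stable plant, however small $\rho_*$ is.
3. The weight can be estimated and subtracted. The corrected gain stabilizes the true plant throughout the range $\rho_*<1$. Its excess cost from a fixed unit initial state is $O((m+\log n)/n)$.

The closest earlier work concerns systems without control. Ahmadian, Fumarola, and Miller [6] derived the Frobenius norm criterion, and the amplification factor in (3) below, by diagrammatic methods. Rigorous results on the spectra of deformed i.i.d. matrices appear in [7], [8]. To our knowledge, the consequences for optimal control are new. Our proofs use the Gaussian conditioning technique of [9] and a change of trajectories familiar from robust system level synthesis [5].

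Section II formulates the problem. Section III describes the perturbed frequency response. Section IV proves nonasymptotic theorems on both sides of the threshold and deduces the statements above.

## II. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=v,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Put $d=n+m$ and $\zeta_k=(x_k,u_k)\in\mathbb R^d$. The cost is $\sum_k\zeta_k^\top W\zeta_k$, where $W=\operatorname{diag}(C^\top C,I_m)$. Any positive definite input weight reduces to this case by rescaling $u$.

**Assumption II.1.**

- (a) $m\ge1$ and $(A,B)$ is stabilizable.
- (b) $C\neq0$ and $(C,A)$ is detectable.
- (c) The estimated model is $[\hat A\ \ \hat B]=[A\ \ B]+\Delta$ with $\Delta=G\Theta$. Here $G\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and $\Theta\succ0$ is deterministic.

By (a) and (b), the DARE
$$P=C^\top C+A^\top PA-A^\top PB(I+B^\top PB)^{-1}B^\top PA$$
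has a unique solution $P\succeq0$. The gain $K=(I+B^\top PB)^{-1}B^\top PA$ is stabilizing, and $u=-Kx$ uniquely attains the optimal cost $v^\top Pv$ [11]. Since $\Delta$ has a density and $C\ne0$, the estimated model is almost surely controllable and observable. Its DARE solution and gain are denoted by $\hat P$ and $\hat K$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_2$ for the $\ell_2$ norm. Integrals over the unit circle $\mathbb T$ use normalized measure. The letters $c,c',c'',c_0,\dots,c_3$ denote positive absolute constants unless stated otherwise, and $c$ may change between occurrences.

Define
$$\Phi(z)=(zI-A+BK)^{-1},\qquad T(z)=\begin{bmatrix}I\\-K\end{bmatrix}\Phi(z),\qquad \rho(z)=\|\Theta T(z)\|_F^2,$$
and the constants
$$\gamma=\max_{|z|\ge1}\|T(z)\|,\qquad \eta=\max_{|z|\ge1}\|\Theta T(z)\|,\qquad \rho_*=\max_{|z|\ge1}\rho(z). \tag{1}$$
The maxima are attained on $\mathbb T$, and $\gamma\ge1$. Also let $\kappa=\|\Theta\|^2\|\Theta^{-1}\|^2$.

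We identify a sequence with its transform $\zeta(z)=\sum_{k\ge0}\zeta_kz^{-k}$. With $F(z)=[zI-A\ \ {-B}]$, the real square-summable trajectories from $v$ form the set
$$\mathcal Z(v)=\{\zeta\in\ell_2: F(z)\zeta(z)=zv\}.$$
Define $\hat F=F-\Delta$ and $\hat{\mathcal Z}(v)$ in the same way for the estimated model. Note that $FT=I$.

For a bounded Hermitian weight $V(z)$, let $J_V(\zeta)=\int_{\mathbb T}\zeta^*V\zeta$. This is a frequency-shaped cost in the sense of [10]. If $J_V$ is coercive on $\mathcal Z(0)$, it has a unique minimizer on $\mathcal Z(v)$, which is linear in $v$. We write the minimum as $v^\top P_Vv$ and the first input of the minimizer as $-K_Vv$. Thus $P_W=P$ and $K_W=K$.

Detectability enters through the smallest constant $c_d\ge1$ such that
$$\|\zeta\|_2^2\le c_d\big(\|v\|^2+J_W(\zeta)\big)\quad\text{for all } v \text{ and all }\zeta\in\mathcal Z(v). \tag{2}$$
It is finite: if $A-HC$ is stable, then $x=(zI-A+HC)^{-1}(zv+HCx+Bu)$. If $C^\top C\succeq I$, then $c_d=1$.

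When $\rho_*<1$, associate with each constant symmetric matrix $V$ the weight
$$\bar V(z)=V+\frac{\operatorname{tr}\big(T(z)^*VT(z)\big)}{1-\rho(z)}\,\Theta^2. \tag{3}$$
Set $\bar P=P_{\bar W}$ and $\bar K=K_{\bar W}$. These matrices are deterministic. For example, if $W=I$ and $\Theta=\sigma I$, then $\bar W=I/(1-\rho(z))$. Our goal is to show that $(\bar P,\bar K)$ describes $(\hat P,\hat K)$ when $\rho_*<1$, and that $\hat P$ blows up when $\rho_*>1$.

Assumption II.1(c) is the exact law of the least squares error, conditional on the regressors, when the noise is isotropic Gaussian and independent of them. The cost is chosen by the designer and is not perturbed.

## III. Perturbation Bounds on the Frequency Response

We first move the model error from the dynamics into the cost.

**Lemma III.1.** Suppose $Y(z)=(I-T(z)\Delta)^{-1}$ exists for all $|z|\ge1$. Then $\zeta\mapsto Y\zeta$ is a bijection from $\mathcal Z(v)$ to $\hat{\mathcal Z}(v)$ that preserves $\zeta_0$. Hence minimizing $J_V$ on $\hat{\mathcal Z}(v)$ gives the same value and first input as minimizing $J_{Y^*VY}$ on $\mathcal Z(v)$.

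*Proof.* Since $FT=I$, we have $\hat F=F(I-T\Delta)$, so $\hat FY=F$. Both $Y$ and $Y^{-1}$ are stable real rational matrices equal to $I$ at $z=\infty$. ∎

The random weight $Y^*VY$ matters only on a small subspace at each frequency. For a subspace $\mathcal V\subset\mathbb R^n$ of dimension $r$, let
$$\mathcal S_{\mathcal V}(z)=\{\xi\in\mathbb C^d:F(z)\xi\in\mathcal V+i\mathcal V\}.$$
This space is deterministic and has dimension $m+r$ for $|z|\ge1$. It contains $\zeta(z)$ whenever $\zeta\in\mathcal Z(v)$ and $v\in\mathcal V$.

The next lemma treats one frequency and one direction.

**Lemma III.2.** Let $0<\eta,\delta<1$, and let $N\in\mathbb C^{d\times n}$ satisfy $\|N\|\le\eta$ and $\|N\|_F^2\le1-\delta$. Let $D$ be a Hermitian contraction and $b\in\mathbb C^d$ a unit vector. Suppose
$$L\ge c_1\delta^{-1}\log(d/\eta),\qquad c_1\eta\sqrt L\le\delta.$$
With probability at least $1-(d+2)e^{-L}$, we have $\|(I-NG)^{-1}\|\le8\sqrt d/\delta$, and $y=(I-NG)^{-1}b$ satisfies
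$$\Big|y^*Dy-b^*Db-\frac{\operatorname{tr}(N^*DN)}{1-\|N\|_F^2}\Big|\le\frac{c_1\eta\sqrt L}{\delta^2}.$$

*Proof.* Put $X=NG$, $\nu=\eta\sqrt L$, $\theta=1-\delta/4$, and $k=\lceil4\delta^{-1}\log(\sqrt d/\eta)\rceil$. For $c_1$ large, $2k\le L$ and $\sqrt d\,\theta^k\le\nu\le1/2$.

The real and imaginary parts of $b,Xb,\dots,X^{k-1}b$ form an adapted sequence in the sense of Lemma A.2. Apply that lemma with the matrices $I$ and $D$. For every $a$ in the complex span of the sequence,
$$\|Xa\|^2\le(1-\delta+2c_0\nu)\|a\|^2\le\theta^2\|a\|^2 \tag{4}$$
and
$$\big|(b+Xa)^*D(b+Xa)-b^*Db-\operatorname{tr}(N^*DN)\|a\|^2\big|\le3c_0\nu(1+\|a\|^2). \tag{5}$$
Inequality (5) also holds with $I$ in place of $D$.

By (4), $\|X^jb\|\le\theta^j$ for $j\le k$. Repeating this for the $d$ coordinate vectors gives $\|X^j\|\le\sqrt d\,\theta^j$ for $j\le k$. In particular, $\|X^k\|\le\nu\le1/2$. The identity
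$$(I-X)^{-1}=(I-X^k)^{-1}\sum_{j<k}X^j$$
now gives the first claim.

Take $a=\sum_{j<k}X^jb$. Then $a=y-X^ky$ and $b+Xa=a+X^kb$. Both vectors lie within $\nu(1+\|y\|)$ of $y$, so (5) implies
$$\big|y^*Dy-b^*Db-\operatorname{tr}(N^*DN)\|y\|^2\big|\le c\nu(1+\|y\|^2). \tag{6}$$
We may assume $c\nu\le\delta/2$. With $I$ in place of $D$, (6) first gives $\|y\|^2\le3/\delta$, and then
$$\big|\|y\|^2-(1-\|N\|_F^2)^{-1}\big|\le4c\nu/\delta^2.$$
Substituting this in (6) proves the second claim. Lemma A.2 was used $d+2$ times. ∎

We next make the estimate uniform in frequency.

**Lemma III.3.** Let Assumption II.1 hold with $\rho_*\le1-\delta$ for some $\delta>0$. Fix a symmetric matrix $V\ne0$, a subspace $\mathcal V\subset\mathbb R^n$ of dimension $r$, and $t>0$. Suppose
$$\nu_{r,t}:=c_2\,\frac{\eta}{\delta^2}\sqrt{m+r+t+\delta^{-1}\log(d\gamma/\eta)}\ \le1. \tag{7}$$
With probability at least $1-e^{-t}$, $Y(z)$ exists for all $|z|\ge1$, and
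$$\big|\xi^*\big(Y(z)^*VY(z)-\bar V(z)\big)\xi\big|\le\kappa\|V\|\,\nu_{r,t}\|\xi\|^2$$
for all $z\in\mathbb T$ and $\xi\in\mathcal S_{\mathcal V}(z)$.

*Proof.* Put $N=\Theta T$, $X=NG$, and $D=\Theta^{-1}V\Theta^{-1}/(\|V\|\|\Theta^{-1}\|^2)$. Then $Y=\Theta^{-1}(I-X)^{-1}\Theta$. Hence $Y^*VY-\bar V=\|V\|\|\Theta^{-1}\|^2\,\Theta E\Theta$, where
$$E=(I-X)^{-*}D(I-X)^{-1}-D-\frac{\operatorname{tr}(N^*DN)}{1-\rho}I.$$

Let $\beta=d\gamma/\eta$ and $\mu=c'\beta^{-4}$ with $c'$ small. In the variable $1/z$, choose a $\mu$-net of the closed unit disk that contains a $\mu$-net of $\mathbb T$ and has at most $c\mu^{-2}$ points. At each net point on $\mathbb T$, choose a $1/4$-net of the unit sphere of $\Theta\mathcal S_{\mathcal V}(z)$ with at most $9^{2(m+r)}$ points.

Apply Lemma III.2 at all these points, with $L=c(m+r+t+\delta^{-1}\log\beta)$ and $c$ large. Its hypotheses follow from (7) for $c_2$ large. By a union bound, the following hold with probability at least $1-e^{-t}$:

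- $\|(I-X(z))^{-1}\|\le8\sqrt d/\delta$ at every net point.
- $|b^*E(z)b|\le2c_1\eta\sqrt L\,\delta^{-2}\|b\|^2$ for all $b\in\Theta\mathcal S_{\mathcal V}(z)$, at every net point on $\mathbb T$.
- $\|G\|\le2\sqrt d+\sqrt{2L}$, and therefore $\eta\|G\|\le\sqrt d$.

The last item is the standard Gaussian norm bound [12].

It remains to pass between net points. The resolvent identity gives
$$N(z)-N(z')=(z^{-1}-z'^{-1})\,[zN(z)]\,[z'\Phi(z')]. \tag{8}$$
By the maximum principle, the two brackets have norms at most $\eta$ and $\gamma$. Thus $X$ is $\gamma\sqrt d$-Lipschitz in $1/z$. Since $\eta\le\delta$, a Neumann series gives $\|(I-X(z))^{-1}\|\le16\sqrt d/\delta$ for all $|z|\ge1$. On $\mathbb T$, the matrix $E$ therefore has norm at most $c\beta^2$ and Lipschitz constant at most $c\beta^3$.

Given $z\in\mathbb T$ and $\xi\in\mathcal S_{\mathcal V}(z)$, let $z'\in\mathbb T$ be a nearest net point and set
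$$\xi'=\xi+T(z')\big(F(z)-F(z')\big)\xi.$$
Then $F(z')\xi'=F(z)\xi$, so $\xi'\in\mathcal S_{\mathcal V}(z')$. Also $\|\xi'-\xi\|\le\gamma\mu\|\xi\|$. Replacing $(z,\xi)$ by $(z',\xi')$ changes $\xi^*\Theta E\Theta\xi$ by at most
$$c\beta^3\mu\|\Theta\|^2\|\xi\|^2\le\eta\|\Theta\|^2\|\xi\|^2.$$
The estimate at $z'$ completes the proof. ∎

## IV. Main Results

We begin below the threshold. The small parameter is essentially $\eta\sqrt m$, and no smallness of $\|\Delta\|$ is required.

**Theorem IV.1.** Let Assumption II.1 hold with $\rho_*\le1-\delta$ for some $\delta>0$. Fix a subspace $\mathcal V\subset\mathbb R^n$ of dimension $r$ and $t>0$. Suppose $\epsilon:=c_d\kappa\|W\|\nu_{r,t}\le1/2$, with $\nu_{r,t}$ as in (7). With probability at least $1-e^{-t}$, every $v\in\mathcal V$ satisfies
$$|v^\top(\hat P-\bar P)v|\le\epsilon\,v^\top(I+\bar P)v,\qquad \|(\hat K-\bar K)v\|^2\le4\epsilon^2\,v^\top(I+\bar P)v.$$

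*Proof.* Work on the event of Lemma III.3 with $V=W$. Apply Lemma A.1 with $V_1=\bar W\succeq W$ and $V_2=Y^*WY$. By Lemma III.1, $P_{V_2}=\hat P$ and $K_{V_2}=\hat K$. ∎

Above the threshold, every input that stabilizes the estimated model has exponentially large energy.

**Theorem IV.2.** Let Assumption II.1 hold with $\sqrt{\rho_*}\ge1+\delta$ for some $\delta\in(0,1]$. Put
$$\Lambda=\frac{\delta^4}{m\eta^2\gamma^2},\qquad \beta=d+\gamma/\delta+\|B\|+\|\Theta\|+\|\Theta^{-1}\|,$$
and suppose $\Lambda\ge c_3\log\beta$. Fix a unit vector $v$. With probability at least $1-e^{-\Lambda/c_3}$, every $(x,u)\in\hat{\mathcal Z}(v)$ has $\|u\|_2^2\ge e^{\Lambda/c_3}$. In particular,
$$v^\top\hat Pv\ge e^{\Lambda/c_3}.$$

*Proof.* We show that an initial segment of the trajectory has a very small transform on an arc where $\rho>1$. This forces the transform to be large elsewhere.

*Step 1: bound the state by the input.* Let $\omega(z)=\sum_j\omega_jz^{-j}$ be the scalar outer function with $\omega_0>0$ and
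$$|\omega|=1/\max\big(1,\|(zI-\hat A)^{-1}\|\big)\quad\text{on }\mathbb T.$$
Given $(x,u)\in\hat{\mathcal Z}(v)$, let $\tilde\zeta=(\tilde x,\tilde u)=\omega\cdot(x,u)$. Since $x=(zI-\hat A)^{-1}(zv+\hat Bu)$,
$$\|\tilde\zeta\|_2\le1+(1+\|\hat B\|)\|u\|_2. \tag{9}$$
Also $\tilde x_0=\omega_0v$ and $\tilde x_{j+1}=[\hat A\ \ \hat B]\tilde\zeta_j+\omega_{j+1}v$.

*Step 2: truncate.* Let $L=(c'\delta/\eta)^2$ with $c'$ small, and let $k=\lfloor L/(m+1)\rfloor$. For $c_3$ large, $k\ge4$ and $\eta\le\delta/4$. Put
$$\phi(z)=\sum_{j<k}\tilde\zeta_jz^{-j},\qquad M=\begin{bmatrix}\hat A&\hat B\\0&0\end{bmatrix}.$$
Let $e$ range over $(v,0)$ and the $m$ input coordinate vectors. The $k(m+1)$ vectors $\Theta M^je$, $j<k$, ordered by $j$, are adapted in the sense of Lemma A.2. By the recursion in Step 1, their complex span $\mathcal K$ contains $\Theta\phi(z)$, for every $z\neq0$ and every choice of trajectory.

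The same recursion shows that $\hat F\phi+z^{1-k}\tilde x_k$ is a multiple of $v$. Since $\hat F=F(I-T\Delta)$ and $FT=I$,
$$(I-T\Delta)\phi+z^{1-k}T\tilde x_k\in\mathcal S_{\operatorname{span}(v)}(z).$$
Put $N=\Theta T$. Let $\Pi(z)$ be the orthogonal projection onto the complement of $\Theta\mathcal S_{\operatorname{span}(v)}(z)$. Then $a=\Theta\phi(z)$ satisfies
$$\|\Pi NGa\|\le\|a\|+\eta|z|^{1-k}\|\tilde\zeta\|_2. \tag{10}$$

*Step 3: use the frequencies where $\rho>1$.* Let $z_0\in\mathbb T$ maximize $\rho$, and put $\mu=\delta/(6\gamma)$. Consider the arc
$$\mathcal I=\{(1+\mu)z_0e^{i\theta}:|\theta|\le\mu\}.$$
We have $N(z_0)=N(z)\big(I+(z-z_0)\Phi(z_0)\big)$. Hence, on $\mathcal I$,
$$f:=\|N(z)\|_F\ge\frac{1+\delta}{1+\delta/3}\ge1+\delta/2.$$
Fix $z\in\mathcal I$ and apply Lemma A.2 with the deterministic matrix $D=\Pi(z)$ and $\nu=c'\delta$. With probability at least $1-e^{-L}$, all $a\in\mathcal K$ satisfy
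$$\|\Pi NGa\|^2\ge\big[f^2-(m+1)\eta^2-c_0\nu(f+\nu)\big]\|a\|^2\ge(1+\delta/4)^2\|a\|^2.$$
The last step holds for $c'$ small, because $(m+1)\eta^2\le\nu^2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-L}$ this holds on at least half of $\mathcal I$. At those points, (10) and $\eta\le\delta/4$ give
$$\|\Theta\phi(z)\|\le(1+\mu)^{1-k}\|\tilde\zeta\|_2. \tag{11}$$

*Step 4: compare with the initial state.* On the whole circle $|z|=1+\mu$, the Cauchy–Schwarz inequality gives
$$\|\Theta\phi(z)\|\le\|\Theta\|\mu^{-1/2}\|\tilde\zeta\|_2\le\beta^3\|\tilde\zeta\|_2.$$
The function $\log\|\Theta\phi\|$ is subharmonic in $1/z$, and (11) holds on a fraction at least $\mu/(2\pi)$ of this circle. Since $(k-1)\mu^2\ge c\Lambda$,
$$\omega_0/\beta\le\|\Theta\phi(\infty)\|\le\beta^3e^{-c''\Lambda}\|\tilde\zeta\|_2. \tag{12}$$

Put $s=c''\Lambda/4$. Jensen's inequality and Lemma A.3 give $\mathbb E\,\omega_0^{-1/2}\le2\beta^2$. Also $\mathbb E\|G\|\le d$. Thus, with probability at least $1-2e^{-s}$,
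$$\omega_0\ge e^{-2s}/(4\beta^4),\qquad 1+\|\hat B\|\le2\beta^2e^s.$$
Now (9) and (12) yield $1+2\beta^2e^s\|u\|_2\ge e^{2s}/(4\beta^8)$. For $c_3$ large, this implies $\|u\|_2^2\ge e^s\ge e^{\Lambda/c_3}$. The total failure probability $2e^{-L}+2e^{-s}$ is then at most $e^{-\Lambda/c_3}$. ∎

The two theorems meet in the following regime, where $\|\Delta\|$ is of order one.

**Assumption IV.3.** A sequence of problems satisfies Assumption II.1 with $n\to\infty$ and $m=o(n/\log n)$. The quantities $\|B\|$, $\|C\|$, $\gamma$, $c_d$, $\|\sqrt n\,\Theta\|$, and $\|(\sqrt n\,\Theta)^{-1}\|$ are bounded.

From now on, "with high probability" means with probability tending to one. The vector $v$ is any deterministic unit vector, possibly depending on $n$, and
$$\epsilon_n=\sqrt{(m+\log n)/n}.$$
Constants may depend on the bounds in Assumption IV.3 and on the distance of $\rho_*$ from one.

**Corollary IV.4 (sharp threshold).** Under Assumption IV.3, the following hold with high probability.

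(a) If $\limsup\rho_*<1$, then $\|\hat P\|=O(1)$ and
$$|v^\top(\hat P-\bar P)v|+\|(\hat K-\bar K)v\|=O(\epsilon_n).$$

(b) If $\liminf\rho_*>1$, then $v^\top\hat Pv\ge e^{cn/m}$.

*Proof.* Here $\eta$ is of order $n^{-1/2}$ and $\kappa=O(1)$. In Theorem IV.2, $\Lambda$ is of order $n/m$ and $\log\beta=O(\log n)$, which proves (b).

In case (a), $\bar W=O(1)$, and the trajectory $zT(z)v$ shows that $\bar P=O(1)$. Theorem IV.1 with $t=\log n$ gives the displayed estimate.

To bound $\|\hat P\|$, split $\mathbb R^n$ into $O(1)$ coordinate subspaces of dimension at most $cn$. Choose $c$ small enough for (7) to hold with $t=\log n$. Apply Lemma III.3 to each subspace with $V=I$. Since $T(z)\mathcal V\subset\mathcal S_{\mathcal V}(z)$, each block of columns of $YT$ has norm $O(1)$. Therefore
$$\max_{z\in\mathbb T}\|Y(z)T(z)\|=O(1). \tag{13}$$
For every $x_0$, the trajectory $zYTx_0$ belongs to $\hat{\mathcal Z}(x_0)$. Hence $\|\hat P\|=O(1)$. ∎

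For least squares, the threshold is a number of samples.

**Corollary IV.5.** Let the plants be as in Assumption IV.3. Estimate $[A\ \ B]$ by least squares from $n_s$ independent one-step experiments. The regressors are $\mathcal N(0,I_d)$, and the noise is independent and $\mathcal N(0,\sigma_w^2I_n)$, with $\sigma_w>0$ fixed. Suppose $n_s/n$ has a limit in $(1,\infty)$, and put
$$n_*=n+m+\sigma_w^2\max_{z\in\mathbb T}\|T(z)\|_F^2.$$
If $\liminf n_s/n_*>1$, the conclusion of Corollary IV.4(a) holds, with $\Theta^2$ the conditional row covariance of the error. If $\limsup n_s/n_*<1$, the conclusion of (b) holds.

*Proof.* Conditional on the $d\times n_s$ regressor matrix $Z$, the error is $G\Theta$ with $\Theta=\sigma_w(ZZ^\top)^{-1/2}$. The singular values of $Z$ are of order $\sqrt n$ with high probability [12].

For a fixed real $a\ne0$, the variable $\|a\|^2/(a^\top(ZZ^\top)^{-1}a)$ is chi-squared with $n_s-d+1$ degrees of freedom. Take a union bound over the real and imaginary parts of the columns of $T$ at the $n$th roots of unity, and interpolate by (8). This gives
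$$\rho_*=(1+o(1))\,\frac{n_*-d}{n_s-d}.$$
Apply Corollary IV.4 conditionally on $Z$. ∎

A bounded DARE solution need not give a good controller, because $\bar K$ differs from $K$.

**Proposition IV.6.** For every $\rho_0\in(0,1)$ there is a sequence satisfying Assumption IV.3 with $m=1$, $C=I$, $\Theta=\sigma I$, nilpotent $A$, optimal gain $K=0$, and $\rho_*\le\rho_0$, for which $A-B\hat K$ is unstable with high probability.

*Proof.* Let $A_1$ be the shift on $\mathbb R^q$ with $A_1e_j=e_{j+1}$ for $j<q-1$, $A_1e_{q-1}=\lambda e_q$, and $A_1e_q=0$. Take $A=A_1\oplus A_2$, with $A_2$ nilpotent, and $B=e_1$. The matrix $P=\sum_k(A^\top)^kA^k$ satisfies $B^\top PA=0$. Hence it solves the DARE and $K=0$.

Write $1/(1-\rho)=|h|^2$ with $h=\sum_jh_jz^{-j}$ real and outer. Then $J_{\bar W}(\zeta)=\|h\zeta\|_2^2$. The filtered trajectory $h\zeta$ has a free input $\tilde u=hu$, and its state receives the additional term $h_kx_0$ at time $k$. For $x_0=A^{j-1}B$ with $1\le j\le q$, the terms of the cost that involve $\tilde u_0$ are
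$$\tilde u_0^2+\sum_{l=0}^{q-1}\|A^lB\|^2\big(\tilde u_0+h_j\mathbf 1_{l\ge j-1}\big)^2.$$
Minimize over $\tilde u_0=h_0u_0$ and sum over $j$ to obtain
$$1+\bar K(I-A)^{-1}B=1+\sum_{j=1}^q\frac{h_j}{h_0}\Big(1-\frac{j}{\lambda^2+q}\Big). \tag{14}$$

We choose $\rho$ to make (14) negative. Let $\tau=\rho_0/5$, and take $q$ with $\tau\sum_{j\le q}1/j>4$. With $w=1/z$, consider the Fejér-type polynomial
$$g=1+\frac\tau4\,w^{q+1}\sum_{j=1}^q\frac{w^j-w^{-j}}j.$$
The classical bound $|\sum_{j\le q}\sin(j\theta)/j|\le2$ gives $|g-1|\le\tau$ on the closed disk. Hence $\varrho=1-(1-\tau)^2/|g|^2$ takes values in $[0,4\tau]$ on $\mathbb T$.

If $\rho=\varrho$, then $h/h_0=g$. The coefficients of $g$ of degree at most $q$ have a negative sum, so (14) is negative for a large fixed $\lambda$. Each $h_j/h_0$ is a polynomial in the Fourier coefficients of $\log(1-\rho)$. Thus (14) stays below a negative constant whenever $\rho$ is uniformly close enough to $\varrho$.

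It remains to realize such a $\rho$. By the Fejér and Fejér–Riesz theorems, $\varrho$ is uniformly approximated by $|f|^2$ for a real polynomial $f$. Let $\mathbf f$ be its coefficient vector, let $S$ be the lower shift of the same size, and put
$$A_0=\begin{bmatrix}0&0&0\\ \alpha e_1&S&0\\0&\alpha\mathbf f^\top&0\end{bmatrix}.$$
One entry of $(zI-A_0)^{-1}$ has modulus $\alpha^2|f|$ on $\mathbb T$, and all others are $O(\alpha)$. So $\alpha^{-4}\|(zI-A_0)^{-1}\|_F^2\to|f|^2$ uniformly as $\alpha\to\infty$. Fix a large $\alpha$. Let $A_2$ be the direct sum of $l$ copies of $A_0$, and set $\sigma^2=1/(l\alpha^4)$.

As $l\to\infty$, Assumption IV.3 holds. For large $l$, $\rho$ is as close to $\varrho$ as required and $\rho_*\le\rho_0$. By Corollary IV.4(a), with high probability
$$\det(I-A+B\hat K)=1+\hat K(I-A)^{-1}B<0.$$
The characteristic polynomial of $A-B\hat K$ then has a real root larger than one. ∎

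We now remove the bias. Let $^+$ denote the Moore–Penrose inverse, and define on $\mathbb T$
$$\hat T=\Theta^{-1}(\hat F\Theta^{-1})^+,\qquad \hat\psi=\frac{\operatorname{tr}(\hat T^*W\hat T)}{1+\|\Theta\hat T\|_F^2},\qquad W_c=W-\hat\psi\,\Theta^2.$$
Let $x_0^\top P_cx_0$ and $-K_cx_0$ be the value and first input obtained by minimizing $J_{W_c}$ on $\hat{\mathcal Z}(x_0)$. These depend only on $\hat A$, $\hat B$, $C$, and $\Theta$.

**Theorem IV.7.** Let Assumption IV.3 hold with $\limsup\rho_*<1$. With high probability:

(a) $P_c$ and $K_c$ are well defined, and $|v^\top(P_c-P)v|=O(\epsilon_n)$.

(b) $A-BK_c$ is stable.

(c) On the true plant, the feedback $u=-K_cx$ from $x_0=v$ costs at most $v^\top Pv+O(\epsilon_n^2)$.

If $\|C\|_F^2=o(n)$, as happens when $C$ has rank $o(n)$, then the uncorrected pair $(\hat P,\hat K)$ also satisfies (a)–(c), with $\epsilon_n+\|C\|_F^2/n$ in place of $\epsilon_n$.

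*Proof.* Apply Lemma III.3 with $t=2\log n$, with both $V=W$ and $V=\Theta^2$, to the following $2n+1$ subspaces:

- the $n$ coordinate axes and $\operatorname{span}(v)$;
- for each $n$th root of unity $z$, the span of the real and imaginary parts of the columns of $\Phi(z)[B\ \ v]$.

With high probability all these applications succeed and (13) holds. The estimates below are uniform on $\mathbb T$.

The matrix $\Theta YT$ is a right inverse of $\hat F\Theta^{-1}$. Hence $\Theta\hat T$ is its projection onto the orthogonal complement of the $m$-dimensional kernel of $\hat F\Theta^{-1}$. By (13), $\|\hat T-YT\|_F=O(\sqrt m)$ and $\|YT\|_F=O(\sqrt n)$. Summing the estimate of Lemma III.3 over the columns of $T$ then gives, for both choices of $V$,
$$\operatorname{tr}(\hat T^*V\hat T)=\operatorname{tr}(T^*\bar VT)+O(n\epsilon_n\|V\|)=\frac{\operatorname{tr}(T^*VT)}{1-\rho}+O(n\epsilon_n\|V\|).$$
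Put $\psi=\operatorname{tr}(T^*WT)=O(n)$. It follows that $\hat\psi=\psi+O(n\epsilon_n)$.

As quadratic forms on $\mathcal S_{\mathcal V}(z)$, for each listed subspace $\mathcal V$,
$$Y^*W_cY=W+\frac{\psi}{1-\rho}\Theta^2-\frac{\hat\psi}{1-\rho}\Theta^2+O(\epsilon_n)=W+O(\epsilon_n). \tag{15}$$
Lemmas III.1 and A.1, with $V_1=W$ and $V_2=Y^*W_cY$, prove (a). They also show that $E=K_c-K$ has norm $O(\epsilon_n)$ on each listed subspace.

The coordinate axes give $\|E\|=O(\sqrt n\,\epsilon_n)$. Between adjacent roots of unity, $\Phi$ changes by $O(1/n)$. Therefore
$$\|E\Phi(z)[B\ \ v]\|=O(\epsilon_n)$$
on $\mathbb T$, and on $|z|\ge1$ by the maximum principle. Part (b) follows from
$$\det(zI-A+BK_c)=\det(zI-A+BK)\det(I+E\Phi B).$$

Completing the square with the DARE shows that the excess cost is $\sum_k(Ex_k)^\top(I+B^\top PB)Ex_k$. Here $\|P\|\le\|W\|\gamma^2$ and $Ex(z)=z(I+E\Phi B)^{-1}E\Phi v$. This proves (c).

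Finally, $\psi\le\gamma^2(\|C\|_F^2+m)$. Hence $Y^*WY=W+O(\epsilon_n+\|C\|_F^2/n)$ on the same subspaces. Using this in place of (15) proves the last assertion. ∎

We compare these results with [1] when $\Theta=\sigma I$ and $n$ is large. The error in $A$ then has norm about $2\sigma\sqrt n$, so the radius used in [1] requires $\sigma\sqrt n\,\gamma$ to be at most about $1/8$. The resulting bound is proportional to $\sigma\sqrt n$. The bounds of [3], [4] also need $\sigma\sqrt n$ to be small.

There are two main differences. First, our threshold is $\sigma\max_{\mathbb T}\|T\|_F=1$, and under Assumption IV.3 the constant one is exact. We always have $\|T\|_F\le\sqrt n\,\gamma$, with a large gap when few directions of the closed loop are highly amplified. Second, we identify the change in the solution, up to an error $O(\epsilon_n)$, which is what makes it possible to cancel it.

In return, we need Gaussian errors and few inputs, and our approximations hold on fixed subspaces. The bounds of [1]–[4] hold in matrix norm for every sufficiently small error. Theorem IV.2 concerns the DARE of the estimated model and does not rule out other design methods above the threshold.

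## V. Conclusion

For large plants with few inputs and bounded system constants, the effect of a Gaussian model error on the DARE is governed by the scalar function $\rho(z)$. When its peak is below one, the error acts as a frequency weight that can be estimated and removed. When its peak is above one, the solution is exponentially large. The critical window, non-Gaussian errors, data from a single trajectory, and a number of inputs proportional to $n$ are not treated here.

## Appendix: Supplemental Lemmas

The first lemma converts a bound on weights into bounds on values and gains.

**Lemma A.1.** Let $V_1\succeq W$ and $V_2$ be bounded Hermitian weights, and let $\epsilon\le1/2$. Suppose
$$|\xi^*(V_2-V_1)\xi|\le(\epsilon/c_d)\|\xi\|^2$$
for all $z\in\mathbb T$ and $\xi\in\mathcal S_{\mathcal V}(z)$. Then both costs are coercive on $\mathcal Z(0)$. For $v\in\mathcal V$ and $p=v^\top(I+P_{V_1})v$,
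$$|v^\top(P_{V_2}-P_{V_1})v|\le\epsilon p,\qquad \|(K_{V_2}-K_{V_1})v\|^2\le4\epsilon^2p.$$

*Proof.* On the space of trajectories starting in $\mathcal V$, let $q_i(\zeta)=\|x_0\|^2+J_{V_i}(\zeta)$. By (2), $q_1(\zeta)\ge\|\zeta\|_2^2/c_d$ and $|q_2-q_1|\le\epsilon q_1$. This gives coercivity. Minimizing over $\mathcal Z(v)$ gives the first bound.

Let $\zeta^i$ be the minimizers and put $e=\zeta^2-\zeta^1\in\mathcal Z(0)$. For the associated bilinear forms, optimality gives $q_i(\zeta^i,e)=0$. Hence
$$(1-\epsilon)q_1(e)\le q_2(e)=(q_1-q_2)(\zeta^1,e)\le\epsilon\sqrt{p\,q_1(e)}.$$
Thus $q_1(e)\le4\epsilon^2p$. Since $V_1\succeq W$, the squared norm of the first input of $e$ is at most $q_1(e)$. ∎

Call $p_1,\dots,p_s\in\mathbb R^d$ *adapted* if $p_1$ is deterministic and each $p_j$ is a measurable function of $Gp_1,\dots,Gp_{j-1}$. The next lemma shows that $G$ acts on their span as it would on a deterministic subspace.

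**Lemma A.2.** Let $p_1,\dots,p_s$ be adapted. Fix $N\in\mathbb C^{d\times n}$ with $\|N\|\le\eta$, a Hermitian contraction $D$, and a unit vector $b$. Let $L\ge s$ and $\nu=\eta\sqrt L$. With probability at least $1-e^{-L}$, every $a$ in the complex span of the $p_j$ satisfies
$$\big|(NGa)^*D(NGa)-\operatorname{tr}(N^*DN)\|a\|^2\big|\le c_0\nu(\|N\|_F+\nu)\|a\|^2$$
and $|b^*DNGa|\le c_0\nu\|a\|$.

*Proof.* Padding $G$ with independent columns and the $p_j$ with zeros, we may assume $G$ has at least $s$ columns. Apply the Gram–Schmidt process to get orthonormal vectors $q_1,\dots,q_s$. When $p_j$ adds no new direction, choose $q_j$ by a fixed measurable rule.

Each $q_j$ is a function of $Gq_1,\dots,Gq_{j-1}$. By induction and rotation invariance, conditional on these vectors, $G$ is standard Gaussian on the orthogonal complement of $q_1,\dots,q_{j-1}$. Hence $\Gamma=[Gq_1\ \cdots\ Gq_s]$ is a standard Gaussian matrix. For $a$ in the span, $Ga=\Gamma\alpha$ with $\alpha\in\mathbb C^s$ and $\|\alpha\|=\|a\|$.

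We use the Gaussian Hanson–Wright inequality [12]: for a standard Gaussian vector $g$ and a real symmetric $H$,
$$|g^\top Hg-\operatorname{tr}H|\le c\big(\|H\|_F\sqrt x+\|H\|x\big)$$
with probability at least $1-2e^{-x}$. It extends to Hermitian $H$ by taking the real part.

For a fixed unit $\alpha$, apply it with $g=\operatorname{vec}\Gamma$ and $H=\bar\alpha\alpha^\top\otimes N^*DN$. This matrix has trace $\operatorname{tr}(N^*DN)$, Frobenius norm at most $\eta\|N\|_F$, and spectral norm at most $\eta^2$. Also, $b^*DN\Gamma\alpha$ has centered Gaussian real and imaginary parts with variances at most $\eta^2$.

Take $x=cL$ and a union bound over a $1/4$-net of the unit sphere of $\mathbb C^s$ with at most $9^{2s}$ points. Passing from the net to the sphere costs a factor of at most two. ∎

The last lemma bounds the open-loop resolvent of the estimated model.

**Lemma A.3.** With $\beta$ as in Theorem IV.2, every fixed $z\in\mathbb C$ satisfies
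$$\mathbb E\max\big(1,\|(zI-\hat A)^{-1}\|\big)^{1/2}\le2\beta^2.$$

*Proof.* The rows of $zI-\hat A$ are independent. Condition on all but row $j$, and choose a unit vector $a\in\mathbb C^n$ annihilated by the other rows. The product of row $j$ with $a$ has a real or imaginary part that is Gaussian with variance at least $1/(2\|\Theta^{-1}\|^2)$. Hence the distance from row $j$ to the span of the others is at most $x$ with probability at most $2\|\Theta^{-1}\|x$.

The reciprocal of this distance is the norm of column $j$ of the inverse. A union bound gives
$$\Pr\big(\|(zI-\hat A)^{-1}\|>y\big)\le2n^{3/2}\|\Theta^{-1}\|/y\le\beta^4/y.$$
Integrating this tail proves the claim. ∎
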